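# Incremental deployment of virtual network functions against escalating denial of service attacks: nearly tight lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gicquel, Vanier and Papadimitriou compute a cheapest placement of filtering virtual network functions (VNFs) that stops a distributed denial of service attack under every routing, once all its sources and volumes are known. We determine how far this guarantee extends to an attack that arrives in waves, when each wave must be stopped completely and every launched VNF is paid for. We consider one VNF type and a network with $N$ nodes, and compare a policy with the optimum $k$ for the final attack. The best deterministic competitive ratio is $\Theta(N)$. Our main result concerns randomized policies. For every $\varepsilon>0$, we construct networks with $O(N)$ links on which every policy has ratio at least $\max\{N^{1/2-\varepsilon},k^{1-\varepsilon}\}$, even with unlimited computation time and knowledge of the attack distribution. An exponential-time policy attains $O(\min\{\sqrt{N\log N},k\log N\})$ against an attacker who does not see its random choices, so both exponents are optimal. When bandwidths and volumes are multiples of the filtering capacity, a lower bound of $N^{1/4-\varepsilon}$ still holds. For such data, removing the computing limits lowers the randomized ratio to $O(\log 2k)$.

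**Keywords:** Distributed denial of service, Network function virtualization, Robust optimization, Online algorithms, Competitive analysis, Reed–Muller codes.

## 1 Introduction

A distributed denial of service (DDoS) attack floods a target with traffic from many entry points. Network function virtualization lets an operator respond by launching software filters, called virtual network functions (VNFs), on the servers of its network. Each VNF removes a limited amount of traffic, and each server hosts a limited number of VNFs. In a sliced 5G network, the operator also has no control over the routing of the malicious traffic.

Gicquel et al. (2022) capture these features in a robust optimization problem named RVNFD, which they solve exactly by an adversarial algorithm. Their model assumes that the sources and volumes of the attack have all been identified. In practice, further sources may appear after the defense is in place. The operator can then solve the problem again, but the VNFs already launched may have become useless. This raises the question of whether a more farsighted policy could stay close to the optimum of RVNFD as the attack grows.

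We show that no policy can do so in general, and we determine the worst-case loss. Let $N$ be the number of nodes and $k$ the optimal number of VNFs, all of one type, for the final attack. We make three contributions.

First, the best competitive ratio of a deterministic policy is $\Theta(N)$. The lower bound already holds on a tree with $k\le2$.

Second, and this is the main result, every randomized policy has ratio at least $\max\{N^{1/2-\varepsilon},k^{1-\varepsilon}\}$ on a family of sparse acyclic networks (Theorem 1). This bound uses no complexity assumption, and we give a policy that matches both exponents.

Third, when all data are multiples of the filtering capacity, we trace the loss to the computing limits of the servers. With these limits, the randomized ratio can be at least $k^{1/3-\varepsilon}$. Without them, it is $O(\log 2k)$ on every network.

Section 2 reviews related work. Section 3 defines the problem, introduces the networks used in the lower bounds and settles the deterministic case. Section 4 proves the main result, Section 5 gives the randomized policies, and Section 6 concludes.

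## 2 Related works

### 2.1 Placement of virtual network functions

Haddad-Vanier et al. (2019) and Gicquel et al. (2022) place filtering VNFs against a fixed attack. The latter prove NP-hardness when the uncertainty set is a finite list of routings. Their robust constraints resemble the core constraints of a flow game (Kalai and Zemel, 1982), for which testing membership is coNP-complete (Fang et al., 2002). Such results concern computation time and do not restrict a policy that is allowed to solve hard problems.

Online scaling and incremental placement of network functions are studied by Wang et al. (2016) and Lukovszki et al. (2018), among others. These works do not ask a placement to withstand every routing. We know of no earlier competitive analysis of RVNFD.

### 2.2 Online covering problems

Online set cover with $n_S$ sets and $n_E$ elements has an $O(\log n_S\log n_E)$-competitive algorithm (Alon et al., 2009). Levin (2026) gives a nearly matching unconditional lower bound for randomized algorithms. Alon et al. (2006) obtain ratios polylogarithmic in the size of the graph for several online connectivity and cut problems.

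The closest result to ours is the tight $\widetilde\Omega(\sqrt{n_S})$ lower bound of Doron-Arad and Naor (2026) for randomized online set cover. In view of the upper bound above, any instance with this ratio has $\exp(\widetilde\Omega(\sqrt{n_S}))$ elements. A network that listed these elements would therefore give a bound only polylogarithmic in $N$.

Theorem 1 obtains the exponent $1/2$ in the number of nodes and links of the *whole instance*, with at most $\sqrt N$ waves. The difficulty is to make a small network generate exponentially many suitable covering constraints through its routings, while adding almost nothing to its size or to its optimum.

### 2.3 Algebraic decoding

Our construction borrows three tools:

- the restriction of a multivariate polynomial to lines (Beaver and Feigenbaum, 1990);
- the interpolation step of list decoding (Sudan, 1997; Coppersmith and Sudan, 2003);
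- the reduction of polynomial evaluation to tables over small fields, in the manner of Kedlaya and Umans (2011).

Here the interpolating polynomial is encoded by the routing of the attack.

## 3 Problem description and mathematical modeling

### 3.1 Problem definition

The network is a digraph $\mathcal G=(\mathcal N,\mathcal L)$ with $N$ nodes, bandwidths $b_l$ and a target $t$. There is one VNF type, whose cost and filtering capacity are both normalized to 1. The computing resources of node $n$ then amount to an integer limit $u_n$ on its number of VNFs, with $u_t=0$.

An attack is a vector $F\ge0$, where $F_n$ is the volume entering at node $n\ne t$. A routing $f$ assigns nonnegative flows to paths ending at $t$. It belongs to the uncertainty set $\mathcal U(F)$ if at most $F_n$ starts at each node $n$ and at most $b_l$ crosses each link $l$. Let $|f|$ be its total flow. Let $\mathcal N(f)$ be the set of nodes other than $t$ on its paths of positive flow, sources included.

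Writing $|x|=\sum_n x_n$, Problem RVNFD is

$$Z^*(F)=\min\ |x| \tag{1}$$

$$x_n\in\{0,1,\dots,u_n\}\qquad\forall n\in\mathcal N \tag{2}$$

$$\sum_{n\in\mathcal N(f)}x_n\ \ge\ |f|\qquad\forall f\in\mathcal U(F). \tag{3}$$

An *escalation* is a finite sequence of attacks $F^1\le\dots\le F^R$, called waves, such that RVNFD is feasible for $F^R$. We write $k=Z^*(F^R)$.

A *policy* knows the network. After seeing $F^1,\dots,F^i$, it must choose a placement $x^i\ge x^{i-1}$ that is feasible for $F^i$, starting from $x^0=0$. Its competitive ratio is the supremum of $\mathbb E|x^R|/k$ over escalations with $k\geq1$. For a randomized policy, the escalation is fixed independently of its random choices.

Allowing VNFs to be shut down or moved changes nothing as long as every launch is paid for. Indeed, the coordinatewise maximum of all placements used so far is feasible and costs no more than the launches.

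### 3.2 Networks that encode a formula

Let $\Phi$ be a formula in conjunctive normal form with $V$ variables and $c\ge2$ clauses. Each clause is declared either *mandatory* or *optional*. Choose a scale $\lambda\in\{1,c-1\}$ and set

$$\beta=\frac{\lambda}{c-1},\qquad \Gamma=2\lambda(V+1).$$

Then $\beta\le1\le\lambda$ and $c\beta=\lambda+\beta$. The network $\mathcal G(\Phi,\lambda)$ consists of $t$ and the nodes in Table 1. Links with no stated bandwidth have bandwidth $\Gamma$.

| Nodes | Limit | Initial volume | Outgoing links |
|---|---|---|---|
| two literals per variable | $\lambda$ | $\Gamma$ | to the junctions of its variable and of the clauses containing it |
| $\lambda$ gates per optional clause | 1 | $\Gamma$ | to the junction of its clause |
| one junction per variable | 0 | 0 | to the hub, bandwidth $2\lambda$ |
| one junction per clause | 0 | 0 | to the hub, bandwidth $\beta$ |
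| the hub | $\lambda(V+1)$ | 0 | to $t$ |

*Table 1: The network $\mathcal G(\Phi,\lambda)$*

This network is acyclic and its paths have at most three links. For $\lambda=c-1$, all its data are integers.

To *release* a clause is to make its junction a source of volume $\beta$. Let $F[S]$ be the attack in which the set $S$ of clauses has been released. For a set $P$ of optional clauses, let $\Phi(P,S)$ consist of the clauses outside $S$ that are mandatory or belong to $P$.

A gate is *guarded* if it hosts a VNF. For a placement $x$, let $P(x)$ be the set of optional clauses whose gates are all guarded. Thus $|x|\ge\lambda|P(x)|$.

**Proposition 1.**

*(a) If $x$ is feasible for $F[S]$, then $\Phi(P(x),S)$ is unsatisfiable.*

*(b) If $\Phi(P,S)$ is unsatisfiable, then RVNFD is feasible for $F[S]$ and $Z^*(F[S])\le\lambda(3V+1+|P|)$.*

*Proof.* (a) Suppose that some assignment satisfies $\Phi(P(x),S)$. Send $2\lambda$ from each true literal through the junction of its variable. Send $\beta$ through the junction of each clause, starting from:

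- the junction itself, if the clause is released;
- a true literal of the clause, if the clause belongs to $\Phi(P(x),S)$;
- an unguarded gate of the clause, otherwise.

The total flow is $2\lambda V+\lambda+\beta\le\Gamma$, so this routing lies in $\mathcal U(F[S])$. It meets at most $\lambda V+\lambda(V+1)$ VNFs and therefore violates (3).

(b) Fill the literals and the hub to their limits, and guard the gates of the clauses in $P$. This placement has the stated cost. Consider a nonzero routing $f$, which necessarily visits the hub. Define:

- $n_1$, the number of variables for which $f$ does not visit exactly one literal;
- $n_2$, the number of clause junctions that $f$ does not visit;
- $n_3$, the number of guarded gates that $f$ visits.

For each variable, take the flow through its junction minus the number of VNFs on its visited literals. This is at most $\lambda$ if exactly one literal is visited, and at most 0 otherwise. Hence

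$$|f|-\sum_{n\in\mathcal N(f)}x_n\le\lambda(V-n_1)+\beta(c-n_2)-n_3-\lambda(V+1)=\beta-\lambda n_1-\beta n_2-n_3 .$$

A violation of (3) thus requires $n_1=n_2=n_3=0$. The visited literals then form an assignment. The junction of a clause of $\Phi(P,S)$ is visited, is not a source, and receives nothing from a gate. It must therefore be fed by a true literal. The assignment satisfies $\Phi(P,S)$, a contradiction. □

### 3.3 Small illustrative example and deterministic policies

Take $V=0$, $\lambda=1$ and $c$ empty optional clauses. The network is a tree with $c$ branches of the form gate → junction → hub, and $N=2c+2$.

For $c=4$, each branch delivers $1/3$ while the hub can filter only 1. The operator must therefore guard a gate, and any one will do. If a new source then appears at the junction behind that gate, another gate must be guarded.

**Proposition 2.** *On this tree, every deterministic policy has ratio at least $(N-2)/4$ on some escalation with $k\le2$. On every network, some deterministic policy has ratio at most $N-1$.*

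*Proof.* Here $\Phi(P,S)$ is unsatisfiable exactly when $P\not\subseteq S$. Start with $S=\emptyset$. As long as the policy has guarded fewer than $c$ gates, release the clauses of all guarded gates. By Proposition 1(a), each wave forces a new gate, so the policy eventually pays at least $c$. Some clause is never released, so $k\le2$ by Proposition 1(b).

For the upper bound, set $x^i_n=\min\{u_n,Z^*(F^i)\}$. These placements are nondecreasing, and each dominates an optimal placement for its wave. □

Randomization defeats this example. A policy that fills the hub and guards the first unreleased gate in a random order pays $O(\log c)$ in expectation. A polynomial lower bound needs many more cheap placements, which we now construct.

## 4 Lower bound for randomized policies

The escalation reveals the values of a hidden polynomial one at a time. An operator who knew the polynomial could stop all waves by guarding the gates that spell out its evaluation table. An operator who does not know it must guard a large number of new gates at every wave.

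### 4.1 Algebraic setting

Fix a power of two $a\ge2$ and let $s=a^2$. Throughout this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $a$. Let $q\ge2a$ be a power of two with $q^a\ge a^s s!$, and set

$$m=q^a,\qquad M=m^a=q^s,\qquad h=q/a-1.$$

Write $\mathbb F_m=\mathbb F_q[T]/(\pi)$, with $\pi$ irreducible of degree $a$. Each $\xi\in\mathbb F_m$ has a representative $\hat\xi(T)$ of degree less than $a$. For $\tau\in\mathbb F_q$, let $\xi_\tau=\hat\xi(\tau)$. The map $\xi\mapsto\xi_\tau$ is $\mathbb F_q$-linear. Both notations apply to vectors coordinate by coordinate.

**Hidden polynomials.** Fix $B\subset\mathbb F_m$ with $|B|=m/(4q)$, and list the points of $B^a$ as $w_1,\dots,w_R$. Then

$$R=\frac{M}{4^a m}.$$

Let $\mathcal Z$ be the set of polynomial maps $z:\mathbb F_m^a\to\mathbb F_m^s$ of degree less than $|B|$ in each variable. By interpolation on $B^a$, the values $z(w_1),\dots,z(w_R)$ of a uniform $z\in\mathcal Z$ are independent and uniform.

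**Interpolating polynomials.** Let $\mathcal Q$ be the space of polynomials $Q\in\mathbb F_m[X,Y_1,\dots,Y_s]$ of degree less than $m/2$ in $X$ and of total degree at most $h$ in $Y$. Its dimension satisfies

$$\dim_{\mathbb F_q}\mathcal Q=a\,\frac m2\binom{h+s}{s}\ \ge\ \frac{m\,(q/a)^s}{s!}\ \ge\ M. \tag{4}$$

For $Q\ne0$, let $Q^\flat(Y)$ be the coefficient of the lowest power of $X$ that occurs in $Q$. Set $0^\flat=0$.

For $j\in\mathbb F_m^*$ and $\tau\in\mathbb F_q$, obtain $Q_{j,\tau}\in\mathbb F_q[Y]$ from $Q(j,Y)$ by replacing every coefficient $\xi$ with $\xi_\tau$. The map $Q\mapsto Q_{j,\tau}$ is $\mathbb F_q$-linear.

**Items and lines.** An *item* is a tuple

$$(j,p,\tau,y)\in\mathbb F_m^*\times\mathbb F_m^a\times\mathbb F_q\times\mathbb F_q^s .$$

We say that $Q$ *vanishes* on this item if $Q_{j,\tau}(y)=0$. For $w,d\in\mathbb F_m^a$, the item lies on the *line* $(w,d)$ if $p=w+jd$. Since $j\neq0$, the $M$ lines with a given $w$ partition the items.

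### 4.2 The formula and the escalation

Consider a Boolean circuit whose input is the binary encoding of

$$(w,d,v,Q)\in\mathbb F_m^a\times\mathbb F_m^a\times\mathbb F_m^s\times\mathcal Q .$$

These sets are vector spaces over $\mathbb F_2$, so every bit string encodes an input. The circuit computes the truth values

- $[w=w_i]$ for every $i\le R$;
- $[p=w+jd]$ for every $(j,p)$;
- $[Q_{j,\tau}(y)=0]$ for every $(j,\tau,y)$;
- $[w\in B^a\text{ and }Q^\flat(v)\ne0]$.

Such a circuit exists with size $O(m^3M)$ and fan-in two. To see this, note that $Q$ has at most $mM$ coefficients, so all the polynomials $Q(j,Y)$ and $Q_{j,\tau}$ can be obtained with $O(m^2M)$ field operations. Each $Q_{j,\tau}$ has degree less than $q$ in each variable. Substituting one variable at a time evaluates it on all of $\mathbb F_q^s$ with $O(sqM)$ operations. Over all $(j,\tau)$, this makes $O(mq^2M)=O(m^2M)$ operations. The remaining values take $O(mM)$ operations, comparisons and selections. Each of these steps has a Boolean circuit of size polylogarithmic in $m$.

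The formula $\Phi$ has one variable for each input bit and each computed bit. Its clauses are of three kinds.

1. *Circuit clauses*, which are mandatory. These are the usual clauses with at most three literals that force each bit to be computed correctly (Tseitin, 1968), together with the unit clause $[w\in B^a\text{ and }Q^\flat(v)\ne0]$.

2. *Lock clauses*, which are mandatory. For every $i\le R$, every bit position $r$ of $v$ and every $e\in\{0,1\}$, there is a clause
$$\neg[w=w_i]\ \vee\ (\text{bit } r \text{ of } v \text{ differs from } e).$$

3. *Item clauses*, which are optional. For every item $(j,p,\tau,y)$, there is a clause
$$\neg[p=w+jd]\ \vee\ [Q_{j,\tau}(y)=0].$$

We identify each item with its clause. There are at most $mqM^2$ items and $O(M)$ lock clauses, so

$$V=O(m^3M),\qquad M^2\le c=O(m^2M^2). \tag{5}$$

Each $z\in\mathcal Z$ defines a sequence of attacks on $\mathcal G(\Phi,\lambda)$. For every bit position $r$, wave $i$ releases the lock clause $(i,r,e)$ in which $e$ is bit $r$ of $z(w_i)$. Let $S_i$ be the set of clauses released in the first $i$ waves, and let $F^i=F[S_i]$.

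Before wave $i$, the lock clauses of index $i$ forbid $w=w_i$. From wave $i$ onward, those that remain say exactly that

$$w=w_i\ \Longrightarrow\ v=z(w_i). \tag{6}$$

The network does not depend on $z$, and $F^i$ depends only on $z(w_1),\dots,z(w_i)$.

### 4.3 Cost of the optimal placement

**Proposition 3.** *For every $z\in\mathcal Z$, RVNFD is feasible for $F^R$ and $Z^*(F^R)=O(\lambda m^3M)$.*

*Proof.* Let $P_z$ be the set of all items of the form $(j,p,\tau,z(p)_\tau)$. Then $|P_z|\le mqM$. By Proposition 1(b) and (5), it suffices to show that $\Phi(P_z,S_R)$ is unsatisfiable.

Suppose that it has a satisfying assignment, with input $(w,d,v,Q)$. The circuit clauses and (6) give

$$Q^\flat(z(w))\ne0. \tag{7}$$

Fix $j\in\mathbb F_m^*$ and let $\xi=z(w+jd)\in\mathbb F_m^s$. The item clauses give $Q_{j,\tau}(\xi_\tau)=0$ for every $\tau\in\mathbb F_q$.

In $Q(j,Y)$, replace each coefficient by its representative in $\mathbb F_q[T]$, and substitute $Y=\hat\xi(T)$. The resulting polynomial in $T$ has degree at most $(a-1)(h+1)<q$. Its value at each $\tau\in\mathbb F_q$ is $Q_{j,\tau}(\xi_\tau)=0$, so it is the zero polynomial. Reducing modulo $\pi$ gives $Q(j,z(w+jd))=0$.

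The univariate polynomial $Q(X,z(w+Xd))$ therefore has $m-1$ roots. Its degree is less than

$$\frac m2+ha|B|<\frac m2+\frac m4\le m-1,$$

so it is also zero. Divide $Q$ by the largest power of $X$ that divides it. The quotient still gives the zero polynomial under the substitution $Y=z(w+Xd)$. Setting $X=0$ yields $Q^\flat(z(w))=0$, which contradicts (7). □

### 4.4 Cost of an arbitrary policy

**Proposition 4.** *If $z$ is uniform in $\mathcal Z$, every policy satisfies $\mathbb E|x^R|\ge\lambda RM/8$.*

*Proof.* By conditioning on its random choices, we may assume that the policy is deterministic (Yao, 1977). Let $P_i=P(x^i)$. These sets increase with $i$, and $P_0=\emptyset$.

Condition on $z(w_1),\dots,z(w_{i-1})$, which determines $P_{i-1}$, and suppose that $|P_{i-1}|<M^2/2$. Call a line $(w_i,d)$ *light* if it contains fewer than $M$ items of $P_{i-1}$. The $M$ lines $(w_i,d)$ partition the items, so at least $M/2$ of them are light.

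Consider a light line $(w_i,d)$. Vanishing on an item is one homogeneous $\mathbb F_q$-linear condition on $Q$. By (4), some nonzero $Q\in\mathcal Q$ vanishes on all the items of $P_{i-1}$ on this line. Fix such a $Q$, depending only on $P_{i-1}$ and the line.

The polynomial $Q^\flat$ is nonzero and has degree at most $h$, while $z(w_i)$ is still uniform in $\mathbb F_m^s$. A nonzero polynomial of degree at most $h$ vanishes on at most a fraction $h/m$ of $\mathbb F_m^s$ (Schwartz, 1980). Hence $Q^\flat(z(w_i))\ne0$ with probability at least $1/2$.

When this event occurs, $P_i\setminus P_{i-1}$ must contain an item on the line. Otherwise, the assignment given by the input $(w_i,d,z(w_i),Q)$ would satisfy:

- the circuit clauses, because $Q^\flat(z(w_i))\neq0$;
- the unreleased lock clauses, by (6) for index $i$ and because $w=w_i$ for the other indices;
- the clauses of $P_i$ off the line, through their first literal;
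- the clauses of $P_i$ on the line, through their second literal.

This would contradict Proposition 1(a).

Summing over the light lines, which are disjoint, and removing the conditioning gives

$$\mathbb E\,|P_i\setminus P_{i-1}|\ \ge\ \frac M4\Pr\!\left[|P_{i-1}|<\frac{M^2}2\right]\ \ge\ \frac M4\Pr\!\left[|P_R|<\frac{M^2}2\right].$$

If the last probability is at least $1/2$, summing over $i$ gives $\mathbb E|P_R|\ge RM/8$. Otherwise, $\mathbb E|P_R|\ge M^2/4\ge RM/8$. The claim follows from $|x^R|\ge\lambda|P_R|$. □

### 4.5 Main result

**Theorem 1.** *Let $\varepsilon>0$. There are arbitrarily large acyclic networks, with $N$ nodes, $O(N)$ links and paths of at most three links, having the following property. For some integer $\bar k$ and some distribution over escalations with $1\le k\le\bar k$ and at most $\sqrt N$ waves, every policy has expected cost at least*

$$\bar k\cdot\max\{N^{1/2-\varepsilon},\ \bar k^{\,1-\varepsilon}\}.$$

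*If all bandwidths and volumes are required to be integers, the same holds with the bound*

$$\bar k\cdot\max\{N^{1/4-\varepsilon},\ \bar k^{\,1/3-\varepsilon}\}.$$

*Proof.* Use $\mathcal G(\Phi,\lambda)$ and a uniform $z\in\mathcal Z$. Every clause has at most three literals, so there are $O(N)$ links. By (5), $R\le M\le\sqrt N$.

Let $\bar k=O(\lambda m^3M)$ be the bound of Proposition 3. By Proposition 4, the expected cost of any policy divided by $\bar k$ is

$$\Omega(R/m^3)=\Omega(m^{a-4}).$$

For $\lambda=1$, (5) gives $N=O(m^{2a+2})$ and $\bar k=O(m^{a+3})$. For $\lambda=c-1$, the data are integers, $N=O(c^2)=O(m^{4a+4})$ and $\bar k=O(m^{3a+5})$. As $a$ grows, the four exponents

$$\frac{a-4}{2a+2},\qquad\frac{a-4}{a+3},\qquad\frac{a-4}{4a+4},\qquad\frac{a-4}{3a+5}$$

tend to $1/2$, $1$, $1/4$ and $1/3$. Choose $a>4$ so that each is within $\varepsilon/2$ of its limit, and then take $q$ large enough to absorb the constants. □

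By averaging, every policy incurs the stated expected cost on some fixed escalation. The distribution depends only on the network, so knowing it does not help the operator. Moreover, the initial attack can already saturate every link into the hub. The waves thus force this expense without increasing the maximum flow to the target.

## 5 Randomized deployment policies

### 5.1 A matching policy for the general case

The following elementary policy shows that the exponents $1/2$ and $1$ in Theorem 1 cannot be raised. It uses the familiar harmonic bound for a random order, as for uniform task systems (Borodin et al., 1992). Its running time is exponential.

**Proposition 5.** *On every network, some randomized policy has expected cost $O(k\min\{k\log N,\sqrt{N\log N}\})$.*

*Proof.* Nothing is launched while $Z^*(F^i)=0$. Group the other waves into phases according to the smallest power of two $K\ge Z^*(F^i)$. Set $\rho=\lceil\sqrt{N/\ln N}\rceil$ and $\Delta=\lceil K/\rho\rceil$.

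A *candidate* for phase $K$ is a placement of the form

$$x_n=\min\{u_n,\ \Delta y_n+\Delta-1\},$$

where $y$ is a nonnegative integer vector with $y_t=0$ and $\Delta|y|\le K$. With $\sigma=\min\{\rho,K\}$, there are at most $N^\sigma$ candidates. If $x^*$ is optimal for a wave of the phase, then $y=\lfloor x^*/\Delta\rfloor$ gives a candidate that dominates $x^*$. Some candidate is therefore always feasible.

At the start of a phase, order the candidates uniformly at random. At each wave, select the first feasible candidate and take its coordinatewise maximum with the current placement.

A candidate that becomes infeasible stays infeasible. For the analysis, rank the candidates by how long they remain feasible, longest first. This ranking is independent of the random order. The candidate of rank $r$ can be selected only if it precedes all candidates of smaller rank, which has probability $1/r$. The expected number of selected candidates is thus at most $1+\sigma\ln N$.

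The first $\Delta-1$ VNFs at all nodes cost at most $N(\Delta-1)$ in total. This is zero if $K\le\rho$, and at most $NK/\rho\le K\rho\ln N$ otherwise. Each selected candidate adds at most $K$ further VNFs. The phase therefore costs at most $K(1+2\sigma\ln N)$ in expectation. Summing over the powers of two $K<2k$ gives the result. □

### 5.2 Integer data without computing limits

We now assume that bandwidths are positive integers, that volumes are integers, and that $u_n=\infty$ for $n\ne t$. Write $\delta^+(D)$ for the set of links leaving a node set $D$, and $b(\cdot)$ for total bandwidth.

The policy protects a random region around each new source. The regions are level sets of a most evenly spread flow, a discrete analogue of the inverse mean curvature flow of Huisken and Ilmanen (2001). Expensive regions are bought with small probability, in the spirit of Meyerson (2001).

**Proposition 6.** *Suppose that a node $v\ne t$ can reach $t$ in a digraph with positive integer bandwidths. There is a unit flow $g\le b$ from $v$ to $t$ with the following property. For every $\theta\in(0,1]$, some set $D_\theta\not\ni t$ satisfies $b(\delta^+(D_\theta))\le1/\theta$ and contains the tail of every link with $g_l>\theta b_l$.*

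*Proof.* Among the unit flows $g\le b$, choose one whose loads $g_l/b_l$, sorted in decreasing order, are lexicographically smallest. It exists by compactness. Its support is acyclic, since cancelling a cycle would improve it.

Form an auxiliary digraph containing each link with $g_l<\theta b_l$ and the reverse of each link with $g_l>0$. Let $D_\theta$ be the set of nodes that cannot reach $t$ in this digraph. Links entering $D_\theta$ carry no flow, and links leaving it have load at least $\theta$. Flow conservation gives $\theta\, b(\delta^+(D_\theta))\le1$.

Suppose that a link $l$ with load above $\theta$ has its tail $n$ outside $D_\theta$. Push a small amount along an auxiliary path from $n$ to $t$. Remove the same amount from a path from $n$ to $t$ in the support of $g$ that starts with $l$. Only loads below $\theta$ increase, and they stay below $\theta$, while the load of $l$ decreases. This contradicts the choice of $g$. □

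**Proposition 7.** *With integer data and no computing limits, some randomized policy has expected cost $O(k\log 2k)$ on every network.*

*Proof.* Process each wave one added unit of volume at a time. Maintain a protected set $W$, initially empty. A unit arriving at $v$ is *exposed* if $v\notin W$ and $v$ can reach $t$ in $\mathcal G-W$. Other units cause no action. For the $i$-th exposed unit, proceed as follows.

1. Launch one VNF at $v$ and draw $\theta$ uniformly in $(0,1]$.
2. If $\theta\ge1/i$, compute $D_\theta$ in $\mathcal G-W$. Launch $b_l$ VNFs at the tail of each link $l$ of $\mathcal G-W$ that leaves $D_\theta$, and add $D_\theta$ to $W$.

*Feasibility.* A path that meets $W$ leaves it through a link $l$ for which $b_l$ VNFs were launched at the tail. These VNFs account for all the flow on such paths. A path that avoids $W$ starts at a node whose units were all exposed, because $W$ only grows. The VNFs of Step 1 account for this remaining flow. Hence (3) holds.

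*Cost.* The $i$-th exposed unit costs at most $1+\int_{1/i}^1 d\theta/\theta=1+\ln i$ in expectation. It remains to bound the number $I$ of exposed units.

By (3), every routing of the final attack has value at most $k$. The max-flow min-cut theorem gives a set $C\not\ni t$ such that

$$b(\delta^+(C))+\sum_{n\notin C}F^R_n\le k .$$

Let $\Psi$ be the bandwidth of the links of $\delta^+(C)$ whose tail is in $W$, plus the number of units processed so far at nodes outside $C$. Then $\Psi$ is nondecreasing and never exceeds $k$.

Consider the $i$-th exposed unit, with $i\ge2k$. If it arrives outside $C$, then $\Psi$ grows by at least 1. Otherwise, the flow $g$ of Proposition 6 sends at least 1 across the links of $\delta^+(C)$ in $\mathcal G-W$. The tail of such a link $l$ joins $W$ with probability at least $g_l/b_l-1/i$. The conditional expected increase of $\Psi$ is therefore at least $1-k/i\ge1/2$.

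Consequently, after any history containing at least $2k$ exposed units, the expected number of further exposed units is at most $2k$. Repeated use of Markov's inequality gives $\Pr[I\ge2k+4kr]\le2^{-r}$ for every integer $r\ge0$. The expected total cost is at most

$$\sum_{i\ge1}\Pr[I\ge i]\,(1+\ln i)=O(k\log2k).\qquad\square$$

## 6 Conclusion

This paper measured what is lost when the model of Gicquel et al. (2022) is applied to an attack that is revealed gradually. With one VNF type, the worst-case loss is linear in $N$ for deterministic policies and has exponent $1/2$ for randomized ones. Faster solvers, stronger valid inequalities and knowledge of the attack distribution cannot remove it. For integer data, the randomized loss can be polynomial in $k$ with computing limits and is at most logarithmic without them.

Three questions remain open. First, our lower bounds use the requirement of RVNFD that no malicious traffic reaches the target, and they do not cover a policy that may let a fixed percentage through. Second, for integer data with computing limits, the best exponent of $N$ for randomized policies is only known to lie between $1/4$ and $1/2$. Third, we do not know whether Proposition 7 extends to arbitrary bandwidths and volumes.
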